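# SHARP ACCURACY–CONFIDENCE EXPONENTS FOR LIPSCHITZ RECONSTRUCTION, ATTAINED BY SUMMATION FUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continuous autoencoder can pass a $d$-dimensional input through $k<d$ coordinates with error at most $\epsilon$, provided it may fail with probability $\delta$. We ask how large the product of its encoder and decoder Lipschitz constants must be. For a uniform input on $[0,1]^d$, every $1\le k<d$, and all small $\epsilon,\delta$, the answer is

$$\min_{1\le i\le\lceil k/2\rceil}\ \epsilon^{-(d-k)/(k+1-i)}\,\delta^{-1/i},$$

up to constants and a factor $\epsilon^{-\eta}$ with $\eta>0$ arbitrary. The lower bound covers all Lipschitz maps. The upper bound holds for every law on the cube and is attained by an encoder that is a sum of univariate piecewise-affine functions. Thus, for high-probability reconstruction, adding separately computed embeddings attains the exponents of unrestricted joint encoding. Concatenating them can be polynomially worse. For linear responses and densities bounded below on a cube, we determine the joint and concatenated exponents at every latent dimension. Finally, for the sum of two independent uniform three-dimensional modalities with two latent coordinates, we prove that the optimal joint mean squared error under budget $\Lambda$ has order $\Lambda^{-1}$. The previous bound was $O(\Lambda^{-2/3})$.

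## 1 Introduction

A multimodal system with $r$ latent coordinates can fill them in several ways. One encoder may read all modalities. Each modality may receive its own coordinates, which are then concatenated. Alternatively, each modality may produce a vector in $\mathbb R^r$, and these vectors may be added. Only the first design allows nonlinear interaction between modalities before the bottleneck.

Anonymous (2026) showed that latent dimension alone says little about this choice, because one scalar per modality approaches the Bayes risk. Continuous encoders achieve this by making their large errors on a set of small probability. A bound $\Lambda$ on the product of the encoder and decoder Lipschitz constants limits how small that set can be. That paper proved the mean squared rate $\Lambda^{-2/(d+1)}$ for one latent coordinate and separated joint from concatenated encoding in one example. It left open both wider bottlenecks and the optimal joint rate in its example.

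We study the exceptional set directly. What budget gives accuracy $\epsilon$ outside a set of probability $\delta$? With several latent coordinates there is a real choice to make. Coordinates can be spent on resolution, or on keeping the code readable while the encoder moves between codewords. We determine the exponents of this trade-off in all dimensions.

We make three contributions. **First**, we prove a lower bound on the budget for a uniform input and every $1\le k<d$. It has $\lceil k/2\rceil$ regimes. **Second**, we match every regime, up to $\epsilon^{-\eta}$, by a sum of univariate encoders. For reconstruction under this criterion, the advantage of joint encoding over concatenation therefore comes from sharing latent coordinates and needs no nonlinear cross-modal interaction. **Third**, we determine the joint and concatenated exponents for linear responses under densities bounded below on a cube, and we settle the joint mean squared rate in the example of Anonymous (2026).

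## 2 Relation to Existing Theory

The direct antecedent is Anonymous (2026), which builds on the scalar codes of Park et al. (2021) and Kim et al. (2024). Its grid construction gives the case $k=1$ of our upper bound on the budget, without the factor $\epsilon^{-\eta}$. Kvalheim & Sontag (2024) prove a qualitative $(\epsilon,\delta)$ theorem for autoencoders whose latent dimension is at least the data dimension. Stable widths (Cohen et al., 2022) constrain both maps but measure worst-case error. Analog compression (Wu & Verdú, 2010; Gutman & Śpiewak, 2020) allows a failure probability and studies the dimension ratio at large block length. We fix both dimensions and let the budget grow.

Lui et al. (2018) apply the waist inequality to dimension reduction. That inequality supplies one large fiber, while most fibers can be small (Alpert & Guth, 2015), so it does not directly bound a failure probability. We use the filling argument behind it (Gromov, 1983), in the cochain form of Gromov (2010) and Dotterrer et al. (2018). The new step is to carry a mod 2 degree through changes of both scale and codimension, and then onto an adaptive tiling. There we apply the homological van Kampen–Flores theorem of Goaoc et al. (2017).

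The exponent $1/(k-a)$ for embedding an $a$-dimensional complex thickly in $\mathbb R^k$, with $2a<k$, comes from Kolmogorov–Barzdin theory (Gromov & Guth, 2012; Portnoy, 2024). Our encoder must also separate inputs at many scales and be additive. Its staircases resemble the inner functions of Kolmogorov (1957), and its Diophantine step is familiar from real interference alignment (Motahari et al., 2014). The additional ingredient is a system of flags that identifies which staircases are between steps. Appendix D adapts the map onto a tree of Alpert & Guth (2015).

## 3 Lipschitz Budgets and Fusion Architectures

Write $Q_d=[0,1]^d$ and $[d]=\{1,\dots,d\}$. Norms are Euclidean unless indicated. Let $X=(X_1,\dots,X_M)\in Q_p$, where $X_m\in Q_{p_m}$, and let $Y$ be a vector response. We compare three classes of encoders $\phi:Q_p\to\mathbb R^r$.

- A *joint* encoder is any Lipschitz map.
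- A *summation* encoder has the form $\sum_m\phi_m(x_m)$, with each $\phi_m$ valued in $\mathbb R^r$.
- A *separate* encoder concatenates maps $\phi_m:Q_{p_m}\to\mathbb R^{r_m}$, with $\sum_m r_m\le r$.

For $\mathsf a\in\{\mathrm{joint},\mathrm{sum},\mathrm{sep}\}$, define

$$\Lambda_{\mathsf a}(r;\epsilon,\delta)=\inf\big\{\mathrm{Lip}(\phi)\,\mathrm{Lip}(\psi):\ \Pr\big(|Y-\psi(\phi(X))|>\epsilon\big)\le\delta\big\}.$$

Here $\phi$ belongs to class $\mathsf a$, the decoder $\psi$ is globally Lipschitz, and $\inf\varnothing=\infty$. The classes are nested, so $\Lambda_{\rm joint}\le\Lambda_{\rm sum}\le\Lambda_{\rm sep}$.

For $1\le k<d$, put

$$\Gamma_{d,k}(\epsilon,\delta)=\min_{1\le i\le\lceil k/2\rceil}\epsilon^{-(d-k)/(k+1-i)}\,\delta^{-1/i}.\tag{1}$$

Set $\Gamma_{d,k}=1$ if $k\ge d$, and $\Gamma_{d,0}=\infty$ if $d\ge1$. We write $\Lambda\approx\Gamma$ if, for all sufficiently small $\epsilon,\delta$ and every $\eta>0$,

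$$c\,\Gamma\le\Lambda\le C_\eta\,\epsilon^{-\eta}\,\Gamma,$$

with positive constants independent of $\epsilon$ and $\delta$.

## 4 The Accuracy–Confidence Law

**Theorem 1** (Lipschitz cost of accuracy and confidence)**.** *Let $1\le k<d$.*

*(a) There are $c,\epsilon_0,\delta_0>0$, depending only on $d$, with the following property. Let $X$ be uniform on $Q_d$, $0<\epsilon\le\epsilon_0$, and $0<\delta\le\delta_0$. If Lipschitz maps $\phi:Q_d\to\mathbb R^k$ and $\psi:\mathbb R^k\to\mathbb R^d$ satisfy*

$$\Pr\big(|X-\psi(\phi(X))|>\epsilon\big)\le\delta,\tag{2}$$

*then $\mathrm{Lip}(\phi)\,\mathrm{Lip}(\psi)\ge c\,\Gamma_{d,k}(\epsilon,\delta)$.*

*(b) For every $\eta>0$ there is $C=C(d,\eta)$ with the following property. For every law of $X$ on $Q_d$ and all $\epsilon,\delta\in(0,1)$, inequality (2) holds for a finite ReLU decoder $\psi$ and an encoder*

$$\phi(x)=\phi_1(x_1)+\dots+\phi_d(x_d),$$

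*where each $\phi_e:[0,1]\to\mathbb R^k$ is continuous and piecewise affine, and $\mathrm{Lip}(\phi)\,\mathrm{Lip}(\psi)\le C\epsilon^{-\eta}\,\Gamma_{d,k}(\epsilon,\delta)$.*

The encoder in (b) is a ReLU network with one hidden layer, in which each hidden unit reads one input coordinate.

*Proof sketch.* For (a), normalize the decoder's constant and put a grid of side $t$ on the latent space. A random $a$-simplex meets the correctly decoded preimage of a face of codimension $a$ with probability $O(t^{k-a}\epsilon^{d-k})$. The failure set contributes $O(\delta(\Lambda/t)^a)$. If $\Lambda\ll\Gamma_{d,k}$, each codimension $a\le\lceil k/2\rceil$ has a range of scales on which both terms are small, and consecutive ranges meet. A mod 2 degree persists through these ranges. It produces a homological almost-embedding of a complex that admits none.

For (b), each input coordinate drives a staircase that is between steps with probability at most $\mu$. We decode correctly whenever at most $i-1$ staircases are between steps, so $\mu$ can have order $\delta^{1/i}$. A moving staircase erases one latent direction. Two competing inputs could erase $2(i-1)$ directions, but flags force them to erase the same ones. The remaining $k+1-i$ directions carry the digits. Appendices A and B give the complete proofs. □

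*Remark 2* (All regimes occur). Write $\delta=\epsilon^{(d-k)\theta}$. The minimizer in (1) changes from $i$ to $i+1$ at

$$\theta=\frac{i(i+1)}{(k-i)(k+1-i)},\qquad 1\le i<\lceil k/2\rceil,$$

and these thresholds increase with $i$. At fixed small $\epsilon$, the optimal budget has exact order $\delta^{-1/\lceil k/2\rceil}$.

## 5 The Cost of Fusion Placement

Anonymous (2026) showed that two ranks govern exact factorization and finite-bit coding in Gaussian regression. On a cube, the Lipschitz budget is governed by the joint rank and the individual modality ranks.

**Theorem 3** (Fusion exponents for linear responses)**.** *Let $X$ have a density on $Q_p$ that is bounded below by a positive constant. Let $Y=KX=\sum_mK_mX_m$ with $K\ne0$. Put $d_{\rm joint}=\operatorname{rank}K$ and $d_m=\operatorname{rank}K_m$. For every $r\ge1$,*

$$\Lambda_{\rm joint}\approx\Gamma_{d_{\rm joint},r},\qquad \Lambda_{\rm sep}\approx\min_{r_1+\dots+r_M\le r}\ \max_m\ \Gamma_{d_m,r_m}.$$

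*If $d_{\rm joint}=\sum_md_m$, and in particular if $Y=X$, then also $\Lambda_{\rm sum}\approx\Gamma_{d_{\rm joint},r}$.*

Appendix C gives the proof. When $d_{\rm joint}=\sum_m d_m$, the Gaussian factorization dimensions and bit exponents do not distinguish joint from separate encoding. The Lipschitz budget can distinguish them, as the following special case shows.

**Corollary 4** (One latent coordinate per modality)**.** *Let $X_1,\dots,X_M$ be independent and uniform on $Q_d$, with $d\ge2$. Let $Y=X$ and $r=M$. Then*

$$\Lambda_{\rm sep}\approx\epsilon^{-(d-1)}\delta^{-1},\qquad \Lambda_{\rm sum},\ \Lambda_{\rm joint}\approx\min_{1\le i\le\lceil M/2\rceil}\epsilon^{-M(d-1)/(M+1-i)}\delta^{-1/i}.$$

For $M\ge3$, a gap opens once $\delta$ is polynomially smaller than $\epsilon^{2(d-1)/(M-1)}$. At fixed small $\epsilon$, concatenation costs order $\delta^{-1}$ and summation costs order $\delta^{-1/\lceil M/2\rceil}$.

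We also return to squared loss. Let $\mathcal R^{\rm Lip}_{\mathsf a}(r,\Lambda)$ be the infimum of $\mathbb E|Y-\psi(\phi(X))|^2$ over finite ReLU pairs of class $\mathsf a$ with Lipschitz product at most $\Lambda$.

**Theorem 5** (Optimal joint rate for the additive response)**.** *Let $X_1,X_2$ be independent and uniform on $Q_3$, and let $Y=(X_1+X_2)/\sqrt2$. There are $c,C>0$ such that, for all $\Lambda\ge1$,*

$$c\Lambda^{-1}\le\mathcal R^{\rm Lip}_{\rm joint}(2,\Lambda)\le C\Lambda^{-1}.$$

Appendix D gives the proof. The separate risk has order $\Lambda^{-1/2}$ (Anonymous, 2026, Theorem 6). Hence the joint-to-separate ratio has exact order $\Lambda^{-1/2}$, where the earlier bound was $O(\Lambda^{-1/6})$.

## 6 Discussion and Conclusion

Theorem 1 determines the exponents of high-probability reconstruction of a cube through a Lipschitz bottleneck of any smaller dimension. Each coordinate withdrawn from resolution raises the decay exponent of the failure probability by one, until topology stops the exchange at $\lceil k/2\rceil$. Summation realizes every stage of this exchange.

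The bounds differ by $\epsilon^{-\eta}$, and the constants are not uniform in dimension. We do not determine the summation exponents when $\operatorname{rank}K<\sum_m\operatorname{rank}K_m$. Squared loss is settled here only for the model of Theorem 5. We make no claim about network size or training.

## A Proof of the Lower Bound

We prove Theorem 1(a). Put $j=\lceil k/2\rceil$ and $N=\epsilon^{-(d-k)}$. Chains and cochains have coefficients in $\mathbb F_2$. Constants $C$ depend only on $d$.

### A.1 The obstruction and the normalization

Let $\mathcal K$ be the $j$-skeleton of the simplex on $k+3$ vertices. We use the following result.

**Homological van Kampen–Flores theorem** (Goaoc et al., 2017, Corollaries 13–14). *Let $F$ be a chain map from the simplicial chains of $\mathcal K$ to the singular chains of $\mathbb R^k$ that sends each vertex to an odd number of points. Then $\mathcal K$ has disjoint faces $A,A'$ such that the supports of $F(A)$ and $F(A')$ intersect.*

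Since $d\ge k+1$, we can place $k+2$ vertices of $\mathcal K$ at the vertices of a $(k+1)$-simplex inside $Q_d$, and the last at its barycenter. Every face of $\mathcal K$ is then a face of the stellar subdivision, so disjoint faces have disjoint convex hulls. This is an open condition. Hence there are $p_0,\rho\in(0,1)$ such that, for independent uniform vertices in $Q_d$,

$$\Pr(\text{all pairs of disjoint faces of }\mathcal K\text{ are more than }\rho\text{ apart})\ge p_0.\tag{3}$$

Let $\vartheta>0$ be a sufficiently small constant depending only on $d$. Choose $\delta_0=\vartheta^3$, and choose $\epsilon_0$ so that $\vartheta N\ge1$ and $8\epsilon\le\rho$.

Suppose (2) holds with Lipschitz product less than $\vartheta^3\rho\,\Gamma_{d,k}/(4\sqrt k)$. After rescaling the latent space, $\mathrm{Lip}(\psi)\le\rho/(4\sqrt k)$ and $\mathrm{Lip}(\phi)\le\Lambda:=\vartheta^3\Gamma_{d,k}$. Therefore

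$$\delta\Lambda^a\le\vartheta^3N^{a/(k+1-a)}\le\vartheta^3N,\qquad0\le a\le j.\tag{4}$$

Let $G$ be the set where the error is at most $\epsilon$. Extend $\phi$ to $\mathbb R^d$ by Kirszbraun's theorem and mollify it. We may then assume that $\phi$ is smooth and $\Lambda$-Lipschitz, with error at most $2\epsilon$ on $G$. We will derive a contradiction.

Put $t_0=1$. For $1\le a\le j$, let $t_a$ be the largest power of two with $t_a^{k+1-a}\le\vartheta N$. Let $T=t_{j+1}$ be the largest power of two with $T^{k/2}\le\vartheta N$. These scales are nondecreasing. Below, $t$ ranges over powers of two in $[1,T]$. Let $\mathcal G_t$ be the cubical grid with vertices $\omega+t\mathbb Z^k$, where $\omega$ is uniform on $[0,T)^k$.

### A.2 Intersection cochains

An *$a$-cochain* is a measurable function $s:Q_d^{a+1}\to\mathbb F_2$, modulo null sets. Its norm $\|s\|$ is the measure of $\{s=1\}$. Its coboundary is

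$$\mathsf ds(x_0,\dots,x_{a+1})=\sum_is(x_0,\dots,\widehat{x_i},\dots,x_{a+1}).$$

A $0$-cocycle is constant. A cocycle $s$ of positive degree has a *filling* $h$, meaning

$$\mathsf dh=s,\qquad\|h\|\le\|s\|.\tag{5}$$

Indeed, $h=s(o,\cdot)$ has coboundary $s$ for almost every $o$, and its norm averaged over $o$ is $\|s\|$.

Let $\sigma$ be a closed grid face of codimension $a\le j$. Define $I_\sigma(x_0,\dots,x_a)$ as the parity of the number of barycentric coordinates $\lambda$ with $\phi(\sum_i\lambda_ix_i)\in\sigma$. By Sard's theorem and Fubini's theorem, for almost every $\omega$ and almost every tuple, this map and its restrictions to all faces of the simplex are transverse to all grid planes.

Consequently $I_\sigma$ is well defined and additive under subdivision of $\sigma$. In each grid, only finitely many $I_\sigma$ are nonzero, and $\sum_qI_q=1$ over the cubes $q$. For $a<j$, the preimage of $\sigma$ in an $(a+1)$-simplex is a compact one-manifold. Counting its endpoints gives

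$$\mathsf dI_\sigma=I_{\partial\sigma},\tag{6}$$

where subscripts are extended linearly.

A *random simplex* has independent uniform vertices in $Q_d$. Let $b(\sigma)$ be the probability that a random $a$-simplex meets $\phi^{-1}(\sigma)\setminus G$. Let $\beta_{a,t}$ be the sum of $b(\sigma)$ over the faces of codimension $a$ in $\mathcal G_t$.

**Lemma 6** (Intersection estimates)**.** *For a face $\sigma$ of codimension $a\le j$ in $\mathcal G_t$,*

$$\|I_\sigma\|\le Ct^{k-a}/N+b(\sigma),\qquad\mathbb E_\omega\,\beta_{a,t}\le C\delta(\Lambda/t)^a.$$

*Proof.* For fixed $\lambda$, the point $\sum_i\lambda_ix_i$ has density at most $(a+1)^d$. Using an $\epsilon$-net of barycentric coordinates, a random $a$-simplex therefore meets a given ball of radius $3\epsilon$ with probability at most $C\epsilon^{d-a}$. The set $G\cap\phi^{-1}(\sigma)$ lies within $2\epsilon$ of $\psi(\sigma)$, so $C(t/\epsilon)^{k-a}$ such balls cover it. This proves the first bound.

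For the second, fix the simplex and $a$ latent coordinates. Count the $\lambda$ with $\sum_i\lambda_ix_i\notin G$ at which these coordinates of $\phi-\omega$ lie in $t\mathbb Z$. By the area formula, the mean count over $\omega$ is at most $C(\Lambda/t)^a$ times the measure of $\{\lambda:\sum_i\lambda_ix_i\notin G\}$. The density bound shows that this measure has expectation at most $C\delta$. □

Put

$$W=\sum_{a\le j}\beta_{a,1}+\sum_tt^{k/2}\beta_{j,t}.$$

Lemma 6 and (4) give

$$\mathbb E\sum_{a\le j}\sum_{t\ge t_a}\beta_{a,t}\le C\vartheta^2,\qquad \mathbb EW\le C\vartheta^3\Big(N+N^{j/(k+1-j)}\sum_tt^{k/2-j}\Big)\le C\vartheta^3N.$$

For odd $k$, the last sum is geometric. For even $k$, it has $O(\log N)$ terms and its prefactor is $N^{j/(j+1)}$.

By Markov's inequality we can fix a generic $\omega$ for which the double sum is at most $\vartheta$ and $W\le\vartheta N$. Lemma 6 then gives

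$$\|I_\sigma\|\le C\vartheta\quad\text{for all faces of codimension }a\text{ in }\mathcal G_t,\qquad t_a\le t\le t_{a+1}.\tag{7}$$

### A.3 A degree that persists across scales

A *balanced tiling* is a tiling of $\mathbb R^k$ by closed cubes from the grids $\mathcal G_t$ in which touching tiles have side ratio at most two. For each point $z$, take a smallest tile containing $z$, and then the face of that tile whose relative interior contains $z$. These faces are the *cells* of the tiling.

The cells form a regular cell complex, so $\partial\partial=0$. Each tile contains at most $C$ cells and touches at most $C$ tiles. Each cell of codimension one lies in exactly two tiles.

An *$a$-system* assigns to each cell $\sigma$ of codimension $a'\le a$ an $a'$-cochain $s_\sigma$. We require that only finitely many be nonzero and that $\mathsf ds_\sigma=s_{\partial\sigma}$ whenever $a'<a$. Its *top terms* are those of codimension $a$. Its *size* is $\max_\sigma\|s_\sigma\|$, and its *degree* is the sum $\sum_qs_q$ over tiles.

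**Lemma 7** (Small systems)**.** *There is $\vartheta_0>0$, depending only on $d$, such that two $a$-systems on a balanced tiling with the same top terms and sizes at most $\vartheta_0$ have the same degree.*

*Proof.* The sum $s$ of the two systems has zero top terms. We show by induction on $a$ that such a system has degree zero if it is small enough. The case $a=0$ is trivial. If $a=1$, each $s_q$ is a constant of norm less than one, so it is zero.

If $a\ge2$, each $s_\sigma$ of codimension $a-1$ is a cocycle. Choose fillings $h_\sigma$ by (5). Replace these terms by zero, and replace each $s_\tau$ of codimension $a-2$ by $s_\tau+h_{\partial\tau}$. Since $\partial\partial=0$, the result is an $(a-1)$-system. It has zero top terms, and its size has grown by at most a factor $C$. Its degree is unchanged: the terms on tiles change only if $a=2$, and then each $h_\sigma$ is added twice. □

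Call a pair $(\mathcal T,a)$ *light* if $\mathcal T$ is balanced and $\|I_\sigma\|\le C_1\vartheta$ for all its cells of codimension $a$. Here $C_1=C_1(d)$ is large enough for (7) and for (8) below.

A light pair has an $a$-system of size at most $C\vartheta$ with top terms $I_\sigma$. To construct it, work in decreasing codimension and let $s_\sigma$ be a filling of $s_{\partial\sigma}$. This cochain is a cocycle by (6) at the first step and by $\partial\partial=0$ afterwards. Denote the degree of this system by $\deg(\mathcal T,a)$. For small $\vartheta$, Lemma 7 makes it well defined and gives two invariances.

1. If $(\mathcal T,a)$ and $(\mathcal T,a+1)$ are light, their degrees agree. By (6), appending the $I_\sigma$ of codimension $a+1$ turns the $a$-system into a small $(a+1)$-system.
2. Suppose $\mathcal T'$ is obtained by splitting some tiles of $\mathcal T$ into their $2^k$ children. If $(\mathcal T,a)$ and $(\mathcal T',a)$ are light, their degrees agree. Summing a system on $\mathcal T'$ over the subdivision of each cell of $\mathcal T$ gives a system on $\mathcal T$ with top terms $I_\sigma$, the same degree, and size at most $C\vartheta$.

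We have $\deg(\mathcal G_1,0)=\sum_qI_q=1$. By (7), every pair along the path

$$(\mathcal G_{t_0},0)\to(\mathcal G_{t_1},0)\to(\mathcal G_{t_1},1)\to(\mathcal G_{t_2},1)\to\dots\to(\mathcal G_T,j)$$

is light, including those at intermediate dyadic scales. Hence $\deg(\mathcal G_T,j)=1$. Constants do not accumulate along the path, because a fresh small system is chosen at each step.

### A.4 An adaptive tiling

We now return to unit scale wherever the failure set permits. Call a face $\sigma$ of codimension $j$ in $\mathcal G_t$ *heavy* if $b(\sigma)>t^{k/2}/N$. Call a grid cube $q$ of side $t>1$ *frozen* if

$$\operatorname{dist}_\infty(q,\sigma)\le4t'-2t$$

for some heavy face $\sigma$ of some $\mathcal G_{t'}$. Start with $\mathcal T_T=\mathcal G_T$. Obtain $\mathcal T_{t/2}$ from $\mathcal T_t$ by splitting all unfrozen tiles of side $t$.

A cube of side $t/2>1$ that touches a frozen cube of side $t$ is within $4t'-t$ of the same heavy face, so it is frozen too. Thus every $\mathcal T_t$ is balanced.

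A tile of side $t<T$ has an unfrozen parent, so none of its faces is heavy. Lemma 6, the inequality $k-j\le k/2$, and (7) for $t=T$ give

$$\|I_\sigma\|\le Ct^{k/2}/N\le C\vartheta\tag{8}$$

for every face of codimension $j$ of a tile of side $t$. All pairs $(\mathcal T_t,j)$ are therefore light, and $\deg(\mathcal T_1,j)=1$.

Call a tile of $\mathcal T_1$ *clean* if it has side one and $b(\sigma)\le1/N$ for all its faces of codimension $0,\dots,j$. At most $CNW$ unit tiles are not clean. Every larger tile is frozen and lies in the $4t'$-neighborhood of a heavy face of some $\mathcal G_{t'}$. That neighborhood has volume at most $Ct'^k\le CNt'^{k/2}b(\sigma)$. Writing $t_q$ for the side of $q$, we obtain

$$\sum_{q\text{ not clean}}t_q^k\le CNW\le C\vartheta N^2.\tag{9}$$

Define a $j$-system on $\mathcal T_1$ as follows. Put $s_\sigma=I_\sigma$ in codimension $j$, on clean tiles, and on their faces of codimension less than $j$. These choices are consistent by (6). Choose the other terms by (5), in decreasing codimension. Lemma 6 and (8) give

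$$\|s_\sigma\|\le Ct_q^{k/2}/N\quad\text{whenever }\sigma\subset q.\tag{10}$$

The system has size at most $C\vartheta$, so its degree is one.

### A.5 The contradiction

Define dual singular chains inductively. For a tile $q$, let $q^*$ be its center. For any other cell $\sigma$, let $\sigma^*$ be the cone from the center of $\sigma$ over the reduced cycle $\sum_{\tau:\,\sigma\in\partial\tau}\tau^*$. This cycle is then $\partial\sigma^*$, and $\sigma^*$ is supported in the tiles containing $\sigma$.

Give $\mathcal K$ ordered, independent uniform vertices in $Q_d$. For each face $A$, set

$$F(A)=\sum_{\operatorname{codim}\sigma=\dim A}s_\sigma(A)\,\sigma^*.$$

Almost surely, $F$ is a chain map because $\mathsf ds_\tau=s_{\partial\tau}$. It is odd on vertices because the degree is one. The theorem of Section A.1 therefore yields disjoint faces $A,A'$, equal or touching tiles $q,q'$, and cells $\sigma\subset q$ and $\sigma'\subset q'$ with

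$$s_\sigma(A)=s_{\sigma'}(A')=1.$$

There are boundedly many pairs $A,A'$, and the two faces in each pair are independent. We distinguish three cases.

- One of the tiles is not clean. By balance, (10), and (9), this occurs with probability at most $C\sum_{q\text{ not clean}}t_q^k/N^2\le C\vartheta$.
- Both are clean, and $A$ meets $\phi^{-1}(\sigma)\setminus G$ or $A'$ meets $\phi^{-1}(\sigma')\setminus G$. This occurs with probability at most $(C/N)\sum_a\beta_{a,1}\le C\vartheta$.
- Otherwise, $s=I$ on both cells gives points $x\in A\cap G$ and $x'\in A'\cap G$ with $|\phi(x)-\phi(x')|\le2\sqrt k$. Then $|x-x'|\le4\epsilon+\rho/2\le\rho$. By (3), this occurs with probability at most $1-p_0$.

Thus $1\le C\vartheta+1-p_0$, which is false for small $\vartheta$. This proves Theorem 1(a). □

## B Proof of the Upper Bound by Summation

We prove Theorem 1(b). Fix $1\le i\le\lceil k/2\rceil$ and put

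$$a=i-1,\qquad\alpha=\frac{d-k}{k-a}.$$

Then $2a\le k-1$ and $\alpha\le d-1$. Fix an integer $L\ge2$ and $\mu\in(0,1)$. Constants in this appendix may depend on $d$ and $L$, and $n$ is an integer that is sufficiently large in terms of them. Set

$$D=n^{d+1},\quad H=nD^k,\quad B=\lceil n^{1+\alpha+1/L}\rceil,\quad\ell_\lambda=(H^2B^L)^{-\lambda},\quad f_\lambda=\ell_\lambda/H.$$

### B.1 A staircase with flags

Consider words $\xi=(\xi_{\lambda q})$ consisting of $L$ blocks of $L$ digits in $\{0,\dots,n-1\}$. Define

$$S(\xi)=\sum_{\lambda=1}^L\ell_\lambda\sum_{q=1}^L\xi_{\lambda q}B^{L-q}\in[0,1/2].$$

The first $\lambda$ blocks contribute an integer multiple of $\ell_\lambda$, and the others contribute at most $f_\lambda/H$. The values $S(\xi)$ increase in lexicographic order.

A *gap* is the interval between consecutive values. Its *type* $\tau$ is the first block in which the two words differ, and its length is at least $\ell_\tau/2$. Give the gaps of each type alternating signs from left to right. A type together with a sign is a *family*. Distinct endpoints of gaps in one family of type $\tau$ are at least $\ell_\tau/2$ apart.

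Define sequences by $w_L=(L)$ and $w_\tau=(w_{\tau+1},\tau,w_{\tau+1})$. Each family of type $\tau$ has one *flag* for each position in $w_\tau$. The entry $\lambda$ at that position is the flag's *level*, and the flag takes values in $[0,f_\lambda]$. It is *raised* when it equals $f_\lambda$. The state space $\mathbb R^P$ has one *main* coordinate and one coordinate per flag, so $P$ depends only on $L$.

We define a path through the *stops* $(S(\xi),0)$ in increasing order. It crosses each gap in three phases.

1. Raise the flags of the gap's family one at a time, in the order of $w_\tau$.
2. Move the main coordinate across the gap.
3. Lower the flags one at a time, in reverse order.

The length of a crossing is at most twice that of its gap, so the path has length at most one. Define $\gamma:[0,1]\to\mathbb R^P$ by travelling at speed $1/\mu$ and dividing the remaining time equally among the stops. The total travel time is at most $\mu$, and each rest lasts at most $n^{-L^2}$.

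**Lemma 8** (Inverting the staircase)**.** *Fix $C_0$. For large $n$ and $\lambda\in[L]$, if $|\gamma(y)-\gamma(y')|\le C_0f_\lambda$, then $|y-y'|\le2n^{-L\lambda}$.*

*Proof.* Let $y<y'$, and let $\Delta S$ be the difference of the main coordinates. We first show that the arc between these times has length at most $C|\gamma(y)-\gamma(y')|$.

Crossings whose whole main move lies in the arc contribute at most $2\Delta S$. If the arc lies in one crossing and does not contain its whole main move, it is monotone in every coordinate and the claim follows. In all other cases, the remaining motion is bounded by $\Delta S$ plus the $\ell_1$ norms of the flag vectors at $y$ and $y'$. If these vectors have disjoint supports, their norms are bounded by $\|\gamma(y)-\gamma(y')\|_1$. If not, they belong to one family and a whole gap of its type lies between them, so their norms are at most $\Delta S$.

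The travel time between $y$ and $y'$ is thus $O(f_\lambda)$, which is at most $n^{-L\lambda}$. Since $\Delta S<\ell_\lambda/2$, all stops visited share their first $\lambda$ blocks. Their total rest time is also at most $n^{-L\lambda}$. □

### B.2 The mixing matrices

We choose bounded matrices $V_1,\dots,V_d\in\mathbb R^{k\times P}$ and $k-1$ spare columns. Let $v_e$ be the column of $V_e$ that multiplies the main coordinate. All entries will lie in $D^{-1}\mathbb Z$, and the following properties will hold for a constant $c>0$.

**(V1)** If $U$ consists of any $k-1$ columns, and $w$ is a nontrivial combination of the other columns with coefficients in $\{0,\pm1\}$, then $|\det(U,w)|\ge c$.

**(V2)** Let $A\subset[d]$ with $|A|\le a$, and let $u_e$ be a column of $V_e$ for each $e\in A$. For every nonzero $z\in\mathbb Z^{[d]\setminus A}$ with $\|z\|_\infty<n$,

$$\operatorname{dist}\Big(\sum_{e\notin A}z_ev_e,\ \operatorname{span}\{u_e:e\in A\}\Big)\ge cn^{-\alpha}.$$

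To obtain them, first take independent uniform entries in $[-1,1]$. Property (V1) involves boundedly many determinants, each almost surely nonzero. It holds with probability at least $3/4$ for small $c$.

For (V2), condition on all columns except a $v_e$ with $|z_e|$ maximal. The failure probability for a given $z$ is at most $C(cn^{-\alpha}/\|z\|_\infty)^{k-|A|}$. Summing over $z$ gives at most

$$Cc\,n^{d-k-\alpha(k-|A|)}\le Cc.$$

There are boundedly many choices of $A$ and $(u_e)$, so both properties hold for some matrices when $c$ is small.

Now round the entries to $D^{-1}\mathbb Z$. By (V1), any $k$ columns are uniformly independent. The distances in (V2) therefore change by $O(n/D)=o(n^{-\alpha})$, and both properties survive with $c/2$.

The encoder is

$$\phi(x)=\sum_{e=1}^dV_e\,\gamma(x_e),\qquad\mathrm{Lip}(\phi)\le C/\mu.$$

Let $G$ be the set of $x\in Q_d$ for which $\gamma$ is travelling at no more than $a$ of the times $x_1,\dots,x_d$. Its complement has volume at most $2^d\mu^i$.

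### B.3 Separation of codewords

**Lemma 9** (Separation at each level)**.** *Let $x,x'\in G$ and $\lambda\in[L]$. If $|\phi(x)-\phi(x')|\le f_\lambda/H$, then $|\gamma(x_e)-\gamma(x'_e)|\le Cf_\lambda$ for every $e$.*

*Proof.* The hypothesis also holds at every smaller level, so by induction we may assume the conclusion there.

A coordinate of $\gamma(x_e)$ is *moving* if it is strictly inside one of its moves. At most one coordinate of each state is moving. Call a moving coordinate *coarse* if it is a flag of level less than $\lambda$, or if it is the main coordinate in a gap of type at most $\lambda$.

*Step 1: flags of level $\lambda$ that move in neither input agree.* At most $2a\le k-1$ columns multiply coordinates that move in $x$ or $x'$. Complete them with spare columns to a set $U$ of size $k-1$.

Outside $U$, the flags of level $\lambda$ contribute $f_\lambda w$ to $\phi(x)-\phi(x')$, where $w$ is a combination of columns with coefficients in $\{0,\pm1\}$. Every other coordinate outside $U$ lies within $f_\lambda/H$ of $\ell_\lambda\mathbb Z$. The functional $\det(U,\cdot)$ vanishes on $U$ and takes values in $D^{-k}\mathbb Z$ on all columns. Since $\ell_\lambda D^{-k}=nf_\lambda$, applying it to $\phi(x)-\phi(x')$ gives

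$$\det(U,w)\in n\mathbb Z+O(1/H).$$

If the combination were nontrivial, (V1) would give $c\le|\det(U,w)|\le C$. This is impossible for large $n$. The same argument applies at each smaller level.

*Step 2: the coarse coordinates of both inputs occupy at most $a$ columns.* Suppose $\gamma(x_e)$ has a coarse coordinate. It is in a crossing of some type $\tau\le\lambda$. The sequence $w_\tau$ consists of copies of $w_\lambda$ separated by single entries less than $\lambda$, and each copy contains $\lambda$ once. Hence the set of raised flags of level $\lambda$ is nonempty and determines which coordinate is coarse.

By Step 1, each of these flags is raised or moving in $\gamma(x'_e)$. So $\gamma$ is also travelling at time $x'_e$, in the same family. If $\gamma(x'_e)$ has a coarse coordinate too, then no flag of level $\lambda$ moves in either state. The raised sets then agree, and so the two coarse coordinates are the same coordinate. The argument is symmetric in $x$ and $x'$.

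Let $A$ be the set of $e$ with a coarse coordinate in either input. We have shown that $|A|\le a$ and that each $e\in A$ contributes a single column $u_e$.

Suppose $u_e$ is a flag column. Then $\tau\le\lambda-1$, and both main coordinates of index $e$ are endpoints of gaps in the same family. By induction they differ by $O(f_{\lambda-1})<\ell_\tau/2$, so they are equal.

*Step 3: the digits agree.* For $e\notin A$, each of the two main coordinates has a well-defined string of first $\lambda$ blocks. By induction, the first $\lambda-1$ blocks agree. Let $z_{eq}$ be the difference of digit $q$ in block $\lambda$. Flags of level at least $\lambda$ are $O(f_\lambda)$, so Steps 1 and 2 give

$$\phi(x)-\phi(x')=\sum_{e\in A}\Delta_eu_e+\ell_\lambda\sum_{q=1}^LB^{L-q}\sum_{e\notin A}z_{eq}v_e+O(f_\lambda),\tag{11}$$

where $\Delta_e$ is the difference of the coordinate multiplying $u_e$.

If some $z_{eq}$ is nonzero, take the least such $q$. By (V2), the right side of (11) has distance at least

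$$\ell_\lambda B^{L-q}\big(cn^{-\alpha}-Cn/B\big)-Cf_\lambda>f_\lambda$$

from the span of the $u_e$. This contradicts the hypothesis. Thus all $z_{eq}$ vanish, and (11) with (V1) gives $\Delta_e=O(f_\lambda)$. Every state coordinate has now been bounded. □

### B.4 The decoder and the choice of parameters

For $x,x'\in G$, we claim that

$$\|x-x'\|_\infty\le2n^{-L^2}+\mathcal L\,|\phi(x)-\phi(x')|,\qquad\mathcal L=2n^{-L(L-1)}H/f_L.\tag{12}$$

If $|\phi(x)-\phi(x')|\le f_L/H$, this follows from Lemmas 8 and 9. Otherwise let $\lambda$ be least with $|\phi(x)-\phi(x')|>f_\lambda/H$. The same lemmas give $\|x-x'\|_\infty\le2n^{-L(\lambda-1)}$, which is trivial when $\lambda=1$. Since $n^{-L(\lambda-1)}/f_\lambda$ increases with $\lambda$, (12) follows. The definitions give $\mathcal L\le Cn^{\alpha L^2+C_dL}$, where $C_d$ depends only on $d$.

Following McShane (1934), take a finite set $G_0\subset G$ and define

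$$\psi_e(z)=\min_{x'\in G_0}\big(x'_e+\mathcal L\|z-\phi(x')\|_1\big).$$

This is a finite ReLU network with $\mathrm{Lip}(\psi)\le C\mathcal L$. For $x\in G$, (12) gives $\psi_e(\phi(x))\ge x_e-2n^{-L^2}$. If $G_0$ is dense enough in $G$, then also $\psi_e(\phi(x))\le x_e+2n^{-L^2}$.

Let $X$ have any law on $Q_d$, and let $Z$ be independent and uniform on $Q_d$. The vector $(X+Z)/2$ has density at most $2^d$. For some fixed $z$, therefore, $\Pr((X+z)/2\notin G)\le4^d\mu^i$. Use the encoder $\phi((x+z)/2)$, which is still a sum of univariate maps, and the decoder $2\psi-z$.

Choose $\mu=(4^{-d}\delta)^{1/i}$, and let $n$ be the least sufficiently large integer with $4\sqrt d\,n^{-L^2}\le\epsilon$. Then (2) holds, with Lipschitz product at most

$$C\epsilon^{-\alpha-C_d/L}\,\delta^{-1/i}.$$

Taking $L\ge C_d/\eta$ and minimizing over $i$ proves Theorem 1(b). □

## C Proof of the Fusion Exponents

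We prove Theorem 3. The bounds of Theorem 1 extend to the conventions following (1). If $k\ge d\ge1$, the identity gives the upper bound, and two correctly decoded points at distance at least $1/2$ give the lower bound. If $k=0<d$, reconstruction is impossible for small $\epsilon,\delta$.

**Lower bounds.** A pair with failure probability $\delta$ fails on a set of volume at most $C\delta$. Choose $d_{\rm joint}$ input coordinates whose columns in $K$ are independent. By Fubini's theorem, we can fix the other coordinates so that the failure set in the slice has volume at most $C\delta$. Composing the decoder with an affine left inverse reconstructs the chosen coordinates within $C\epsilon$. Theorem 1(a) gives $\Lambda_{\rm joint}\ge c\,\Gamma_{d_{\rm joint},r}$, and the same bound holds for summation.

For a separate encoder, instead choose $d_m$ coordinates of modality $m$ with independent columns. The other local codes are constant on the slice, so the effective bottleneck has dimension $r_m$. The Lipschitz product is therefore at least $c\,\Gamma_{d_m,r_m}$ for every $m$ with $d_m\ge1$. Modalities with $d_m=0$ do not affect the maximum.

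**Upper bounds.** Write $KX$ as an affine function of a vector $Z\in Q_{d_{\rm joint}}$ that is affine in $X$. Theorem 1(b), applied to the law of $Z$, gives the joint bound.

Likewise, write $K_mX_m$ as an affine function of a vector $Z_m\in Q_{d_m}$ that is affine in $X_m$. For separate encoding, apply Theorem 1(b) to each $Z_m$ with accuracy $c\epsilon$ and failure probability $\delta/M$. Rescale each local decoder to be $1$-Lipschitz and add the reconstructed contributions. A union bound controls the failure probability.

For summation, apply Theorem 1(b) to $(Z_1,\dots,Z_M)$ and group the univariate summands by modality. This gives $\Lambda_{\rm sum}\le C_\eta\epsilon^{-\eta}\Gamma_{\sum_md_m,\,r}$, which matches the lower bound when the ranks add. □

## D Proof of the Optimal Joint Mean Squared Rate

We prove Theorem 5. A pair with risk at most $\mathcal R$ has failure probability at most $C\mathcal R$ at a fixed small accuracy, by Markov's inequality. Theorem 3 with $d_{\rm joint}=3$ and $r=2$ gives either $\mathcal R\ge c$ or $\Lambda\ge c/\mathcal R$. This proves the lower bound.

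For the upper bound, we construct a $C\Lambda$-Lipschitz map $\phi:Q_3\to\mathbb R^2$ and a function $e\ge0$ such that $\int e^2\le C/\Lambda$ and

$$|x-x'|\le C_*\big(|\phi(x)-\phi(x')|+e(x)+e(x')\big)\quad\text{for all }x,x'.\tag{13}$$

### D.1 A scalar code on the boundary of a cube

Let $\mathcal C$ consist of the numbers $\sum_{q\ge1}\xi_q1024^{-q}$ with $\xi_q\in\{0,\dots,15\}$. Let $\nu$ be the law of this sum for independent uniform digits. For $\mu\in(0,1)$, let $g$ be the quantile function of $(1-\mu)\nu+\mu\,\mathrm{Unif}[0,1]$. It is $1/\mu$-Lipschitz and takes values in $\mathcal C$ outside a set of measure $\mu$. If $g(y),g(y')\in\mathcal C$ share $q-1$ digits, then $|y-y'|\le16^{1-q}$.

Put $h(y_1,y_2)=32g(y_1)+g(y_2)$. If two pairs in $\mathcal C^2$ first differ at digit $q$, the corresponding values of $h$ differ by at least $1024^{-q}/2$. On face number $s\in[6]$ of $\partial Q_3$, define

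$$h_\mu(y)=\frac{100s+h(y)}{1400}\,\min\{1,\operatorname{dist}(y,\text{edges})/\mu\}.$$

Then $h_\mu:\partial Q_3\to[0,1/2]$ is $C/\mu$-Lipschitz. Since $16=1024^{2/5}$, all $y,y'$ outside an exceptional set of area at most $C\mu$ satisfy

$$|y-y'|\le C|h_\mu(y)-h_\mu(y')|^{2/5}.\tag{14}$$

### D.2 A recursive planar code

Cut $Q_3$ into $64$ equal cubes $q$. Choose $64$ disjoint squares $o_q+Q_2/16$ in the interior of $Q_2$. Put $\tau(t)=\min\{t,1-t\}$, and let $\Diamond=\{(t,z):|z|\le\tau(t)\}$.

Join $0$ to the corners $o_q$ by polygonal arcs that are otherwise disjoint from one another and from the squares. Thickening them gives bi-Lipschitz embeddings $E_q:\Diamond\to Q_2$ with $E_q(0,0)=0$ and $E_q(1,0)=o_q$. Their images meet one another only at $0$, and the image of $E_q$ meets the squares only at $o_q$. This configuration is fixed throughout.

We define $\phi_l:Q_3\to4^lQ_2$, vanishing on $\partial Q_3$, together with $e_l$. Start with $\phi_0=0$ and $e_0=1$. For $l\ge1$ with $R=4^l\le\sqrt\Lambda$, put $\mu=R/\Lambda\le1/4$.

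The *core* of $q$ is its concentric copy of relative side $1-\mu$. Let $\chi_q$ be the homothety from the core onto $Q_3$. On the core, set

$$\phi_l=Ro_q+\tfrac14\,\phi_{l-1}\circ\chi_q,\qquad e_l=\tfrac14\,e_{l-1}\circ\chi_q.$$

On the remaining *shell*, use radial coordinates $(t,y)\in[0,1]\times\partial Q_3$, with $t=0$ on the outer boundary. Set

$$\phi_l=R\,E_q\big(t,\tau(t)h_\mu(y)\big),\qquad e_l=\min\{1,(R\tau(t))^{-2/3}\},$$

except that $e_l=1$ when $y$ is exceptional.

The map $\phi_l$ is continuous. Its Lipschitz constant is at most the larger of $CR/\mu=C\Lambda$ and $\mathrm{Lip}(\phi_{l-1})/(1-\mu)$. The values of $\mu$ at successive levels have bounded sum, so $\mathrm{Lip}(\phi_l)\le C\Lambda$ uniformly in $l$.

We verify (13) with a constant $C_*$ independent of $l$. Write $\Delta=|\phi_l(x)-\phi_l(x')|$.

- For points in the same core, (13) follows by induction with the same constant.
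- For points in different cores, $\Delta\ge cR\ge c$.
- If $x$ lies in the shell of $q$ and $x'$ does not, then $\phi_l(x')$ is outside the interior of $R\,E_q(\Diamond)$. Hence $\Delta\ge cR\tau(t)$, and so $\Delta+e_l(x)\ge c$.
- For points in the same shell, $|t-t'|\le C\Delta$ and $R\tau(t)|h_\mu(y)-h_\mu(y')|\le C\Delta$. We may assume $e_l(x),e_l(x')<1$. Then (14) gives $|y-y'|\le C\Delta^{2/5}e_l(x)^{3/5}\le C(\Delta+e_l(x))$.

The shells have total volume $O(\mu)$, and $\int_0^1\min\{1,(R\tau(t))^{-4/3}\}\,dt\le C/R$. Therefore

$$\int e_l^2\le\frac1{16}\int e_{l-1}^2+C\mu\Big(\frac1R+\mu\Big)\le\frac1{16}\int e_{l-1}^2+\frac C\Lambda.$$

For the largest admissible $l$, this gives $\int e_l^2\le16^{-l}+C/\Lambda\le C'/\Lambda$. Take $\phi=\phi_l$ and $e=e_l$.

### D.3 Decoding and neural realization

For $s\in[3]$, define

$$\psi_s(z)=\inf_{x\in Q_3}\big(x_s+C_*e(x)+C_*|z-\phi(x)|\big).$$

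Each $\psi_s$ is $C_*$-Lipschitz, and (13) gives $|\psi_s(\phi(x))-x_s|\le C_*e(x)$. Apply this pair to $(X_1+X_2)/2$, whose density is at most $8$, and multiply the output by $\sqrt2$. The risk is at most $C/\Lambda$, and the Lipschitz product is at most $C\Lambda$.

Finally, clip the decoder's input to $4^lQ_2$ and interpolate both maps on fine standard triangulations. This multiplies the Lipschitz constants by bounded factors and changes the risk by arbitrarily little. The resulting continuous piecewise-affine maps are finite ReLU networks (Arora et al., 2018). Replacing $\Lambda$ by $\Lambda/C$, and using a constant predictor when $\Lambda<C$, proves Theorem 5. □
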